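# On-Policy Robust TD Learning: A Sharp Transition from Convergence to Universal Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust policy evaluation estimates the worst-case value of a policy over an uncertainty set of transition kernels. Under the $R$-contamination model, TD learning is made robust by adding one term, the largest predicted value, to its target. We ask what this term can do to *on-policy* TD with linear features, and find a sharp transition. Suppose that the features span the constants and that the chain has spectral gap $1-\nu$. If the leverage of the features is below
$$\ell^*=1+\frac{4(1-\gamma)\,(1-\gamma(1-R)\nu)}{\gamma^2R^2},$$
then robust TD converges almost surely. Under any leverage bound above $\max\{\ell^*,d+5\}$, its stochastic iterates can follow any prescribed $d$-dimensional differential equation. Moreover, deciding whether robust TD converges is PSPACE-hard. These negative results hold for every discount factor $\gamma\in(0,1)$ and every $R>0$, even with i.i.d. states and features that are closed under the robust Bellman operator. In contrast, we show that robust TDC, previously known only to approach stationary points, converges to the global solution on both sides of the transition.

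## 1 Introduction

A robust Markov decision process (MDP) guards against model error by evaluating a policy under the worst kernel in an uncertainty set [Iyengar, 2005; Nilim and El Ghaoui, 2005]. Wang and Zou [2021] showed that the $R$-contamination set permits online learning from a single trajectory: the next value $V(s')$ is replaced by $(1-R)V(s')+R\max_sV(s)$.

With linear function approximation, they did not use the resulting TD algorithm. They observed that the worst-case kernel differs from the sampling kernel, as in off-policy learning, where TD may diverge [Baird, 1995]. They therefore designed a gradient method, robust TDC, and bounded its convergence to stationary points of a non-convex objective.

This leaves a basic question: *what does robust TD actually do?* One might expect a simple answer. Non-robust on-policy TD always converges [Tsitsiklis and Van Roy, 1997]. The mean dynamics of off-policy TD are linear, so their stability is decided by eigenvalues. Contamination adds only one convex scalar nonlinearity, shared by all states. We show that this single term already produces arbitrary dynamics. Our contributions are as follows.

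- We prove that robust TD converges almost surely when the leverage of the features is below an explicit threshold $\ell^*$. It also converges at any leverage if the features are centered (Theorem 1).
- We prove that robust TD is universal immediately above the threshold. With $N\le d+5$ features and any leverage bound above $\max\{\ell^*,N\}$, it can track a given $d$-dimensional flow on every time window of a given length (Theorem 2). Neither term in the maximum can be lowered. The result concerns the stochastic algorithm with prescribed step sizes, not only its mean dynamics.
- We prove that deciding whether robust TD converges on an explicitly given finite instance is PSPACE-hard (Theorem 3).
- We prove that the objective of robust TDC has no non-global local minima. When the features span the constants, the last iterate of robust TDC converges to the unique solution with high probability, with squared error $\mathcal O(1/t)$ and without projections (Theorem 4).

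### 1.1 Related Work

**Robust RL with Function Approximation.** Tamar et al. [2014], Roy et al. [2017] and Badrinath and Kalathil [2021] obtain convergence under conditions that make the projected robust Bellman operator a contraction. This contraction can fail in general. Zhou et al. [2023] analyze robust linear TD for specially designed uncertainty sets of small radius. Mandal et al. [2025] handle every discount factor for $\chi^2$ sets by freezing the target, and list stationarity as the available guarantee for robust TDC. These works give sufficient conditions or modify the algorithm. We find the exact leverage threshold for the unmodified algorithm and describe what happens beyond it. In our hard instances the projected operator *is* a contraction.

**Instability of TD.** The classical counterexamples use off-policy sampling [Baird, 1995] or nonlinear approximation [Tsitsiklis and Van Roy, 1997]. Wu et al. [2025] show that, off-policy, neither of TD and fitted iteration inherits convergence from the other. Rank-one terms are studied by Sakha et al. [2026] for relative TD and by Antrobius and Zhang [2026] for differential TD. The mean dynamics in these last three works are linear. Lee and Yang [2026] prove a Polyak–Łojasiewicz inequality for the tabular Bellman residual in control, which is related to Theorem 4(2).

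**Universal Dynamics.** Universality is known for competitive systems [Smale, 1976] and for replicator dynamics [Andrade et al., 2021], which have many nonlinear interactions to work with. Closer to our setting, Fiedler and Poláčik [1990] use pole assignment to obtain complicated dynamics from one nonlocal term in a parabolic equation, and Vaněček and Čelikovský [1994] synthesize chaos by scalar feedback. We also use pole assignment, along with classical averaging [Sanders et al., 2007] and the two-register simulation of Branicky [1995]. The new difficulties are that our feedback must be convex, must be the maximum of a value function, and must respect an optimal leverage bound.

## 2 Preliminaries

**Robust Policy Evaluation.** A fixed policy induces an irreducible Markov chain $P$ on a finite set $\mathcal S$, with stationary distribution $\mu$ and cost $c:\mathcal S\to\mathbb R$. Fix $\gamma\in(0,1)$ and $R\in(0,1]$, and put $\gamma_0=\gamma(1-R)$ and $\gamma_1=\gamma R$. The uncertainty set at $s$ consists of all mixtures $(1-R)P(s,\cdot)+Rq$, where $q$ is any distribution. Following Wang and Zou [2021], define
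$$\mathbf TV=c+\gamma_0PV+\gamma_1L(V)\mathbf 1,\qquad L(V)=\frac1\varrho\log\sum_se^{\varrho V(s)}.$$
We allow $\varrho\in(0,\infty]$. For $\varrho=\infty$ we set $L(V)=\max_sV(s)$, and $\mathbf T$ is the exact robust Bellman operator. In all cases $\mathbf T$ is a $\gamma$-contraction in the sup norm, and $0\le L(V)-\max_sV(s)\le\log|\mathcal S|/\varrho$.

**Robust TD.** Let $V_\theta(s)=\phi_s^\top\theta$, where $\phi_s\in\mathbb R^N$ and $\|\phi_s\|\le1$. Let $C=\mathbb E_\mu[\phi_s\phi_s^\top]$ have smallest eigenvalue $\lambda>0$, and let $\mathbf\Pi$ be the $L^2(\mu)$ projection onto the span of the features. Along a trajectory of $P$, robust TD performs
$$\theta_{t+1}=\theta_t+\alpha_t\delta_t\phi_{s_t},\qquad\delta_t=c(s_t)+\gamma_0V_{\theta_t}(s_{t+1})+\gamma_1L(V_{\theta_t})-V_{\theta_t}(s_t).\tag{1}$$
The step sizes are positive and non-increasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

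**Leverage.** The *leverage* of the features is
$$\max_s\phi_s^\top C^{-1}\phi_s=\max_{\theta\neq0}\frac{\|V_\theta\|_\infty^2}{\|V_\theta\|_\mu^2}.$$
It is at least $N$, because $\mathbb E_\mu[\phi_s^\top C^{-1}\phi_s]=N$.

**Assumption 1** (Bias). The constant function $\mathbf 1$ lies in the span of the features.

**Assumption 2** (Spectral gap). For a given $\nu\in[0,1)$, we have $\langle v,Pv\rangle_\mu\le\nu\|v\|_\mu^2$ whenever $\mathbb E_\mu v=0$.

Every irreducible chain satisfies Assumption 2 for some $\nu$. Under Assumption 1, the equation $\mathbf\Pi\mathbf TV_\theta=V_\theta$ has a unique solution $\theta^*$ (Lemma 2). We write $V^*=V_{\theta^*}$.

## 3 Below the Threshold: Convergence of Robust TD

Recall that $\ell^*=1+4(1-\gamma)(1-\gamma_0\nu)/\gamma_1^2$.

**Theorem 1** (Convergence). *Let Assumptions 1 and 2 hold. Then $\theta_t\to\theta^*$ almost surely, from every initial point, in each of the following cases.*

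1. *The leverage is less than $\ell^*$.*
2. *The first feature is constant and the others have mean zero under $\mu$.*

The threshold tends to infinity as $R\to0$, in agreement with the classical on-policy theorem. At common parameter values it is small. For $\gamma=0.99$ and $R=0.1$ we have $\ell^*<5.1$, so any six features exceed it.

## 4 Above the Threshold: Universality of Robust TD

Call an instance *simple* if $P=\nu I+(1-\nu)\mathbf 1\mu^\top$ and both $\mathbf 1$ and $c$ lie in the span of the features. For $\nu=0$ the states are i.i.d.

A simple instance satisfies both assumptions, and its feature span is closed under $\mathbf T$. Hence $V^*$ is the true fixed point of $\mathbf T$, and projected value iteration converges to it at rate $\gamma$.

### 4.1 Universality and Hardness

We consider vector fields $f:\mathbb R^d\to\mathbb R^d$ for which $f(x)+x$ is bounded and Lipschitz. Any locally Lipschitz field can be put in this form without changing it on a given ball. Let $\Psi_u$ be the flow of $\dot x=f(x)$.

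**Theorem 2** (Universality). *Fix $\gamma,R,\varrho,\nu$ and the step sizes. Let $f$ be as above, let $x_0\in\mathbb R^d$, and let*
$$N=2\lceil d/2\rceil+4,\qquad\ell>\max\{\ell^*,N\}.$$
*There is $c_0>0$ with the following property. For all $T,\epsilon,\delta>0$, there are a simple instance with $N$ features and leverage at most $\ell$, an initial point $\theta_0$, a readout $\mathcal X:\mathbb R^N\to\mathbb R^d$ with $\mathcal X(\theta_0)=x_0$, and a clock $u_t=\varsigma\sum_{k<t}\alpha_k$ with $\varsigma>0$, such that with probability at least $1-\delta$:*

1. *For all $t\le t'$ with $u_{t'}-u_t\le T$,*
$$\big\|\mathcal X(\theta_{t'})-\Psi_{u_{t'}-u_t}(\mathcal X(\theta_t))\big\|\le\epsilon.$$
2. *The iterates are bounded, and $\limsup_t\|V_{\theta_t}-V^*\|_\mu\ge c_0\|V^*\|_\mu>0$.*

The readout has a fixed form and carries none of the complexity of $f$. It is an affine map $\theta\mapsto z\in\mathbb C^n$, followed by $z\mapsto(z_je^{-\mathrm ij\arg z_1})_{j\ge2}$ and a translation. For example, robust TD with eight features can follow the Lorenz equations on every window of its infinite run. Since $c_0$ does not depend on $T$, $\epsilon$ or $\delta$, the oscillation does not shrink as the simulation becomes more accurate.

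**Remark 1.** The condition on $\ell$ is optimal up to its endpoint. Leverage below $N$ is impossible, and leverage below $\ell^*$ forces convergence by Theorem 1.

The construction has polynomial size when each component of $f$ depends on a bounded number of variables. This gives the next result.

**Theorem 3** (Hardness). *Fix rational $\gamma,R,\nu$, any $\varrho$, and any step sizes. Given a simple instance with leverage at most $N+1$ and an initial point, all as explicit rational tables, it is PSPACE-hard to distinguish the following cases.*

1. *With probability at least $0.99$, $\theta_t\to\theta^*$.*
2. *With probability at least $0.99$, the iterates are bounded and $\inf_t\|\theta_t-\theta^*\|>0$.*

Thus, unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time test decides whether a given run of robust TD converges.

### 4.2 Development of the Construction

The mean dynamics of (1) form a linear system with one convex scalar feedback. We choose the instance so that, in affine coordinates $(z,y)\in\mathbb C^n\times\mathbb R$, they read
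$$\dot z_j=(\mathrm ij\Omega-1)z_j+h(z)-y\quad(1\le j\le n),\qquad\dot y=\kappa\,(h(z)-y).\tag{2}$$
Here $\Omega$ is large, $\kappa\in[1,4]$, and $h$ is a maximum of affine functions, one for each state that can be the worst. Three observations drive the proof.

First, $z_j$ responds only to the component of $h$ at frequency $j\Omega$. One scalar signal can therefore steer all coordinates separately.

Second, a rotation-invariant term in $h$ has no such components. We may add a large convex term of this kind, so convexity is no restriction.

Third, we give one feature a very large scale and another a very small scale. Between the two resulting time scales, the worst state feeds its value back to itself with a nearly constant gain. This gain can be brought to one once the leverage exceeds $\ell^*$. Tiny differences between features are then amplified enough to produce any $h$, at a vanishing cost in leverage.

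## 5 Global Convergence of Robust TDC

Let $\varrho<\infty$. Robust TDC [Wang and Zou, 2021], which extends the method of Sutton et al. [2009], minimizes $J(\theta)=\|\mathbf\Pi\mathbf TV_\theta-V_\theta\|_\mu^2$. Without projections, its updates are
$$\begin{aligned}\theta_{t+1}&=\theta_t+\alpha_t\Big(\delta_t\phi_{s_t}-\big(\gamma_0\phi_{s_{t+1}}+\gamma_1\nabla_\theta L(V_{\theta_t})\big)\phi_{s_t}^\top\omega_t\Big),\\ \omega_{t+1}&=\omega_t+\beta_t(\delta_t-\phi_{s_t}^\top\omega_t)\phi_{s_t}.\end{aligned}$$

**Theorem 4.**

1. *Even without Assumption 1, every stationary point of $J$ is a global minimizer or has a Hessian with a negative eigenvalue.*
2. *Let Assumption 1 hold, let the leverage be $\ell$, and put $K_\ell=(2+\sqrt\ell)/(1-\gamma)$. Then for all $\theta$,*
$$\|V_\theta-V^*\|_\mu^2\le K_\ell^2J(\theta)\le\frac{K_\ell^4}{4\lambda}\|\nabla J(\theta)\|^2.$$
3. *In addition, let $\alpha_t=a/(t+t_0)$ and $\beta_t=\zeta\alpha_t$, with $a>K_\ell^2/\lambda$ and $\zeta\ge7/\lambda^3$. For every initial point, every $\delta>0$ and all sufficiently large $t_0$, there is an event $E$ of probability at least $1-\delta$ on which $\theta_t\to\theta^*$, and $\mathbb E[\|\theta_t-\theta^*\|^2\mathbb 1_E]=\mathcal O(1/t)$.*

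The earlier guarantee was $\mathcal O(\log T/\sqrt T)$ for the squared gradient at a random iterate. Theorem 4 controls the error of the last iterate, and it applies to the instances of Theorems 2 and 3 whenever $\varrho<\infty$.

## 6 Conclusion

The contamination term changes on-policy TD qualitatively. Below an explicit leverage threshold the algorithm converges. Above it, the algorithm can follow arbitrary dynamics, and its convergence is PSPACE-hard to predict. Centering the features or using robust TDC restores convergence.

**Limitations:** The negative results are worst-case constructions. They use a chosen initial point and very unevenly scaled features, and the clock rate $\varsigma$ is small. For fixed finite $\varrho$ they also use large costs, whereas for $\varrho=\infty$ the costs can be scaled into $[-1,1]$. We do not treat leverage exactly $\ell^*$, and we do not address how often such behavior occurs in practice.

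---

# Supplementary Materials

## A Markovian Noise

We use the Poisson equation method [Benveniste et al., 1990] and the following theorem of Robbins and Siegmund [1971]. Suppose that nonnegative adapted sequences satisfy $\mathbb E[D_{t+1}\mid\mathcal F_t]\le(1+a_t)D_t-B_t+a_t$, with $a_t\ge0$ deterministic and summable. Then almost surely $D_t$ converges and $\sum_tB_t<\infty$.

**Lemma 1.** *Let $X_{t+1}=X_t+\alpha_tH(X_t,s_t,s_{t+1})$, and let $\bar H(X)$ be the stationary mean of $H(X,\cdot,\cdot)$.*

1. *Suppose that $H$ is bounded and Lipschitz in $X$, and $\|\alpha\|_2\le1$. Then $E_t=X_t-X_0-\sum_{k<t}\alpha_k\bar H(X_k)$ converges almost surely, and $\mathbb E\sup_t\|E_t\|\le C'\|\alpha\|_2$. For a simple instance, $C'$ is polynomial in the bound, the Lipschitz constant and $1/(1-\nu)$.*
2. *Suppose that $H$ is Lipschitz, and $\langle X-X^*,\bar H(X)\rangle\le-c'\|X-X^*\|^2$ for some inner product and some $c'>0$. Then $X_t\to X^*$ almost surely.*
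3. *Suppose that $H$ is locally Lipschitz, and a $C^2$ function $W$ satisfies $W\ge c''\|X-X^*\|^2$ and $\nabla W^\top\bar H\le-c'W$, with $c',c''>0$. Let $\alpha_t=a/(t+t_0)$ with $ac'>1$. For large $t_0$, there is an event $E$ of probability at least $1-\delta$ on which $X_t\to X^*$, and $\mathbb E[\|X_t-X^*\|^2\mathbb 1_E]=\mathcal O(1/t)$.*

*Proof.* Let $\hat H(X,\cdot)$ be the mean-zero solution of
$$\big((I-P)\hat H(X,\cdot)\big)(s)=\mathbb E[H(X,s,s')\mid s]-\bar H(X).$$
It is a fixed linear combination of the functions $H(\cdot,s,s')$, so it inherits their regularity. For a simple instance it equals the right side divided by $1-\nu$. Put $\tilde X_t=X_t+\alpha_t\hat H(X_t,s_t)$. Then
$$\tilde X_{t+1}=\tilde X_t+\alpha_t\bar H(X_t)+\alpha_tM_{t+1}+r_t,\tag{3}$$
where
$$\begin{aligned}M_{t+1}&=H(X_t,s_t,s_{t+1})-\bar H(X_t)+\hat H(X_t,s_{t+1})-\hat H(X_t,s_t),\\ r_t&=\alpha_{t+1}\hat H(X_{t+1},s_{t+1})-\alpha_t\hat H(X_t,s_{t+1}).\end{aligned}$$
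The $M_t$ are martingale differences. Let $\bar\alpha_t=\alpha_t^2+\alpha_t-\alpha_{t+1}$, which is summable.

(1) Here $M_t$ is bounded and $\|r_t\|\le C'\bar\alpha_t$. Sum (3), and apply $L^2$ martingale convergence and Doob's inequality.

(2) For large $t$, each of $\|M_{t+1}\|$, $\|r_t\|/\bar\alpha_t$ and $\|\bar H(X_t)-\bar H(\tilde X_t)\|/\alpha_t$ is $\mathcal O(1+\|\tilde X_t\|)$. Hence $D_t=\|\tilde X_t-X^*\|^2$ satisfies
$$\mathbb E[D_{t+1}\mid\mathcal F_t]\le(1+C'\bar\alpha_t)D_t-2c'\alpha_tD_t+C'\bar\alpha_t.$$
The Robbins–Siegmund theorem and $\sum_t\alpha_t=\infty$ give $D_t\to0$, and so $X_t\to X^*$.

(3) Put $W_t=W(\tilde X_t)$, and let $t^*$ be the first time that $W_t>(W(X_0)+2)/\delta$. For large $t_0$, induction shows that before $t^*$ the iterate $X_t$ stays within distance $1$ of this compact sublevel set. Taylor's formula then gives
$$\mathbb E[W_{t+1}\mid\mathcal F_t]\le(1-c'\alpha_t)W_t+C'\alpha_t^2\quad\text{on }\{t<t^*\},$$
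with $C'$ independent of $t_0$. Thus $W_{t\wedge t^*}+C'\sum_{k\ge t}\alpha_k^2$ is a nonnegative supermartingale, and $\mathbb P(t^*<\infty)\le\delta$ for large $t_0$. The same inequality gives $\mathbb E[W_t\mathbb 1_{t<t^*}]=\mathcal O(1/t)$ because $ac'>1$. By the Robbins–Siegmund theorem it also gives $W_t\mathbb 1_{t<t^*}\to0$ almost surely. Take $E=\{t^*=\infty\}$. ∎

## B Proof of Theorem 1: Convergence of Robust TD

For $v$ in the feature span, write $v=\bar v\mathbf 1+\tilde v$ with $\bar v=\mathbb E_\mu v$. For a probability vector $q$, define the linear map
$$\mathbf A_qv=-(I-\gamma_0\mathbf\Pi P)\tilde v+\big(\gamma_1q^\top\tilde v-(1-\gamma)\bar v\big)\mathbf 1.\tag{4}$$
The first term has mean zero. Let $\ell$ be the leverage. Expanding $\tilde v$ in an orthonormal basis of the span that contains $\mathbf 1$ gives
$$|q^\top\tilde v|\le\|\tilde v\|_\infty\le\sqrt{\ell-1}\,\|\tilde v\|_\mu.\tag{5}$$

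**Lemma 2.** *Under Assumption 1, $\|v\|_\mu\le K_\ell\|\mathbf A_qv\|_\mu$ for all $v$ and $q$. The projected equation has a unique solution $V^*$. For each $\theta$ there is a $q$ with $\mathbf\Pi\mathbf TV_\theta-V_\theta=\mathbf A_q(V_\theta-V^*)$.*

*Proof.* The two terms of (4) are orthogonal. The first gives $(1-\gamma_0)\|\tilde v\|_\mu\le\|\mathbf A_qv\|_\mu$. The second, with (5) and $\gamma_1\le1-\gamma_0$, gives $(1-\gamma)|\bar v|\le(1+\sqrt\ell)\|\mathbf A_qv\|_\mu$. Together these prove the first claim.

Let $V_0$ be the fixed point of the $L^2(\mu)$ contraction $V\mapsto\mathbf\Pi(c+\gamma_0PV)$. Since $L(V+t\mathbf 1)=L(V)+t$, the function $V^*=V_0+\frac{\gamma_1}{1-\gamma}L(V_0)\mathbf 1$ solves the projected equation.

For $v=V_\theta-V^*$, the difference $L(V_\theta)-L(V^*)$ lies between $\min v$ and $\max v$, so it equals $q^\top v$ for some $q$. This proves the identity, and uniqueness follows from the first claim. ∎

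Let $F(\theta)=\mathbb E_\mu[\delta\,\phi_s]$ be the mean update, and let $v=V_\theta-V^*$. By Lemma 2, Assumption 2 and (5),
$$(\theta-\theta^*)^\top F(\theta)=\langle v,\mathbf A_qv\rangle_\mu\le-(1-\gamma_0\nu)\|\tilde v\|_\mu^2+\Big[\gamma_1\sqrt{\ell-1}\,|\bar v|\,\|\tilde v\|_\mu-(1-\gamma)\bar v^2\Big].$$
This quadratic form is negative definite exactly when $\ell<\ell^*$. Lemma 1(2) proves the first case.

In the second case, the bracket bounds the contribution of the first coordinate of $\theta$. Give that coordinate a small weight in the inner product. This multiplies the bracket by the same weight and makes the form negative definite for any $\ell$. Lemma 1(2) applies again. ∎

## C Proof of Theorem 2: Universality of Robust TD

### C.1 Notation

Let $n\ge2$. For $z\in\mathbb C^n$, put
$$|z|_\infty=\max_j|z_j|,\qquad\mathcal R_\tau z=(e^{\mathrm ij\tau}z_j)_{j=1}^n,\qquad X(z)=\mathcal R_{-\arg z_1}z,$$
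with $\arg0=0$. An *$\eta$-solution* is an absolutely continuous path that satisfies each equation of (2), almost everywhere, up to an error of modulus at most $\eta$. Let $\chi_{a,b}$ be the function that is $0$ below $a$, is $1$ above $b$, and is affine in between.

A map $g$ from $\mathbb R_{\ge0}\times\mathbb C^{n-1}$ to itself is *admissible* with constant $G\ge1$ if it is bounded by $G$ and $G$-Lipschitz in $|\cdot|_\infty$, and vanishes when $x_1\le1/2$. Let $I_j$ consist of the index $1$ and the indices on which $g_j$ depends. Let $\Psi^g$ be the flow of $\dot x=-x+g(x)$.

### C.2 One Convex Feedback Produces Any Vector Field

**Lemma 3.** *Let $g$ be admissible, $T\ge1$ and $0<\epsilon\le1/16$. There are*

- *a function $h\ge0$ that is a maximum of finitely many affine functions and vanishes on $\{|z|_\infty\le1/4\}$,*
- *a positive integer $\Omega$, and numbers $\eta\in(0,\epsilon]$ and $Y>0$,*

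*with the following property. For every $\kappa\in[1,4]$, every $\eta$-solution with $|z(0)|_\infty\le G+1$ and $y(0)=0$ stays in the interior of $\mathcal B=\{|z|_\infty\le G+2,\ |y|\le Y\}$. Moreover, for all $u\ge0$ and $v\in[0,T]$:*

*(a) If $|z_1(u)|\ge1/4$, then $|X(z(u+v))-\Psi^g_v(X(z(u)))|_\infty\le\epsilon$.*

*(b) If $|z_1(u)|\le1/4$, then $|z_j(u+v)|\le e^{-v}|z_j(u)|+\epsilon$ for all $j$.*

*(c) If $v\le2\pi/\Omega$, then $|z(u+v)-\mathcal R_{\Omega v}z(u)|_\infty\le\epsilon$ and $|y(u+v)-y(u)|\le1$.*

*For fixed $G,T,\epsilon$ and $\max_j|I_j|$, the number of pieces of $h$, their coefficients, $\Omega$, $Y$ and $1/\eta$ are polynomially bounded in $n$.*

*Proof.* We work on $\mathbb D=\{|z|_\infty\le G+3\}$. Define $\mathsf G(z)=\mathcal R_{\arg z_1}g(X(z))$. This map commutes with every $\mathcal R_\tau$. It vanishes for $|z_1|\le1/2$, so it is Lipschitz on $\mathbb D$ with constant $L_1=\mathcal O(nG^2)$.

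Put $H_j=2n\operatorname{Re}\mathsf G_j$. This function depends only on $z_{I_j}$, is bounded by $2nG$, and has Lipschitz constant $L_2=2nL_1$. Let $\eta\in(0,\epsilon]$ be small, to be fixed in Step 3.

**Step 1: Convexification.** Let $\mathcal N_j$ be a Euclidean $\varpi$-net of the projection of $\mathbb D$ onto the coordinates $I_j$. Set
$$h_j(z)=K\|z_{I_j}\|^2+\max_{p\in\mathcal N_j}\big\{H_j(p)-K\|z_{I_j}-p\|^2\big\}.$$
The quadratic terms cancel, so $h_j$ is a maximum of affine functions. The displayed maximum lies between $H_j(z)-L_2\varpi-K\varpi^2$ and $H_j(z)+L_2^2/(4K)$. Taking $K=L_2^2/\eta$ and $\varpi=\eta/(2L_2)$ gives
$$\big|h_j-K\|z_{I_j}\|^2-H_j\big|\le\eta\quad\text{on }\mathbb D.\tag{6}$$
Let $H^*$ bound $|h_j|+1$ and $K\|z_{I_j}\|^2$ on $\mathbb D$ for all $j$.

**Step 2: The components take turns.** Let $Q=n(2n+1)$ and $\tau_m=2\pi m/Q$. Let $j(m)\in\{1,\dots,n\}$ be congruent to $m$ modulo $n$. Define
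$$h(z)=\max\Big\{0,\ \max_{1\le m\le Q}\Big[K'\Big(\operatorname{Re}(z_1e^{-\mathrm i\tau_m})-\tfrac13\Big)+h_{j(m)}(z)\Big]\Big\},$$
where
$$\eta'=\frac{\eta}{2nGQ},\qquad K'=\frac{12H^*}{\sin(\pi/Q)\sin\eta'}.$$
Since $K'\ge12H^*$, we have $h=0$ on $\{|z|_\infty\le1/4\}$. We claim that
$$\Big|\frac1{2\pi}\int_0^{2\pi}h(\mathcal R_\tau z)e^{-\mathrm ij\tau}d\tau-\mathsf G_j(z)\Big|\le2\eta\qquad(z\in\mathbb D,\ 1\le j\le n).\tag{7}$$

By rotation, we may assume that $z_1\ge0$. Define $h^0$ like $h$, with $K\|z_{I_j}\|^2$ in place of $h_j$. The function $\tau\mapsto h^0(\mathcal R_\tau z)$ has period $2\pi/(2n+1)$, so it contributes nothing to the integral. If $z_1\le1/2$, then every $H_j$ vanishes on the orbit, and (7) follows from (6).

Now let $z_1>1/2$, and let $\tau_{m(\tau)}$ be the grid angle nearest to $\tau$. Suppose that $\tau$ is at distance at least $\eta'$ from the midpoints between grid angles. Then $\cos(\tau-\tau_{m(\tau)})$ exceeds every other $\cos(\tau-\tau_m)$ by at least $2\sin(\pi/Q)\sin\eta'$. Also $z_1\cos(\pi/Q)-1/3\ge1/12$, because $Q\ge10$. By the choice of $K'$, the maxima defining $h$ and $h^0$ are both attained at $m(\tau)$. Hence
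$$\big|h-h^0-H_{j(m(\tau))}\big|\le\eta\quad\text{at }\mathcal R_\tau z.$$
The remaining angles form a fraction $Q\eta'/\pi$ of the circle, and there the left side is at most $\eta+4nG$. Its average over $\tau$ is therefore at most $2\eta$.

Let $\mathbb 1_l(\tau)$ indicate that $j(m(\tau))=l$. Then
$$H_{j(m(\tau))}(\mathcal R_\tau z)=\sum_{l=1}^nn\mathbb 1_l(\tau)\Big(g_l(z)e^{\mathrm il\tau}+\overline{g_l(z)}e^{-\mathrm il\tau}\Big).$$
Each $n\mathbb 1_l$ has mean one and period $2\pi/(2n+1)$, and $|j\pm l|\le2n$. The $j$th Fourier coefficient of this sum is thus exactly $g_j(z)$. This proves (7).

We may round the coefficients of the nonzero pieces to rationals, changing each piece by at most $\eta$ on $\mathbb D$. Then (7) holds with $3\eta$, and $h$ still vanishes where required. Put $Y=\max_{\mathbb D}h+2$.

**Step 3: Averaging.** First consider an $\eta$-solution up to its first contact with the boundary of $\mathcal B$. The path $w(v)=\mathcal R_{-\Omega v}z(u+v)$ satisfies
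$$\dot w_j=-w_j+e^{-\mathrm ij\Omega v}\big(h(\mathcal R_{\Omega v}w)-y\big)$$
up to error $\eta$. The speeds of $w$ and $y$ are bounded independently of $\Omega$, which gives (c) for large $\Omega$.

Freeze $w$ and $y$ on each period of length $2\pi/\Omega$, and apply (7). This gives
$$w(v)=w(0)+\int_0^v\big(-w+\mathsf G(w)\big)+\mathsf e(v),\qquad|\mathsf e(v)|_\infty\le4T\eta+C_1/\Omega.$$
Here $C_1$ is polynomial in $T,G,L_1,Y$ and the Lipschitz constant of $h$. Take $\Omega\ge\max\{2\pi,C_1/\eta\}$, so that $|\mathsf e|_\infty\le5T\eta$. For small $\eta$, the path $\bar w=w-\mathsf e$ lies in $\mathbb D$ and satisfies
$$\dot{\bar w}=-\bar w+\mathsf G(\bar w)+\mathsf e',\qquad|\mathsf e'|_\infty\le5T(1+L_1)\eta.$$

In case (b), $\mathsf G(\bar w)=0$ as long as $|\bar w_1|\le1/2$. During that time $|\bar w_j(v)|\le e^{-v}|z_j(u)|+\sup|\mathsf e'|_\infty$. For small $\eta$ the condition persists on $[0,T]$, and (b) follows.

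In case (a), write $\bar w=\mathcal R_\tau\bar x$ with $\bar x=X(\bar w)$, as long as $|\bar w_1|\ge e^{-T}/8$. Since $g_1$ is real, $\dot\tau=\operatorname{Im}(\mathsf e'_1/\bar w_1)$. Therefore
$$\big|\dot{\bar x}+\bar x-g(\bar x)\big|_\infty\le\big(1+8n(G+3)e^T\big)|\mathsf e'|_\infty.$$
By Grönwall's inequality, the distance from $\bar x$ to the exact flow is at most $Te^{(G+1)T}$ times the supremum of the right side. The first coordinate of the exact flow is at least $e^{-T}/4$, because $g_1\ge0$. So the condition on $\bar w_1$ persists for small $\eta$.

Finally, $X(z(u+v))=X(w(v))$, and $|X(w)-X(\bar w)|_\infty=\mathcal O(nGe^TT\eta)$. This proves (a) for small $\eta$. For fixed $G,T,\epsilon$, an inverse polynomial $\eta$ suffices, and the stated size bounds follow from the formulas above.

**Step 4: The boundary is never reached.** The equation for $y$ gives $|y|\le Y-1$. Statements (a) and (b) give
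$$|z(u+v)|_\infty\le e^{-v}|z(u)|_\infty+(1-e^{-v})G+\epsilon.$$
By induction, $|z|_\infty\le G+1$ at multiples of $T$, and $|z|_\infty\le G+1+\epsilon$ in between. ∎

### C.3 Realization with Optimal Leverage

**Lemma 4.** *Take $h,\Omega,\eta$ from Lemma 3. Let $|z^0|_\infty\le G+1$, $N=2n+2$, $\ell>\max\{\ell^*,N\}$ and $\delta>0$. There are a simple instance with $N$ features and leverage at most $\ell$, an affine map $Z(\theta)=(z(\theta),y(\theta))$ with $z(\theta^*)=0$, an initial point, and a clock $u_t=\varsigma\sum_{k<t}\alpha_k$, such that with probability at least $1-\delta$:*

*(i) The iterates are bounded. There is an $\eta$-solution $\hat Z=(\hat z,\hat y)$ with $\hat Z(0)=Z(\theta_0)=(z^0,0)$ and $|\hat Z(u)-Z(\theta_t)|_\infty\le\eta$ for all $t$ and all $u\in[u_t,u_{t+1}]$.*

*(ii) If $\limsup_u|\hat z(u)|_\infty\le1/8$, then $\theta_t\to\theta^*$.*

*(iii) If $\epsilon\le1/(64n)$ and $\min_j|\hat z_j(u)|\ge1/2$ for arbitrarily large $u$, then $\limsup_t\|V_{\theta_t}-V^*\|_\mu\ge c_0\|V^*\|_\mu>0$. Here $c_0$ depends only on $n,G,\ell,\gamma,R,\nu$.*

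*Proof.* Put
$$\bar\gamma_0=\frac{\gamma_0(1-\nu)}{1-\gamma_0\nu},\qquad\bar\gamma_1=\frac{\gamma_1}{1-\gamma_0\nu},\qquad\bar\gamma=\bar\gamma_0+\bar\gamma_1<1.$$
Then $\ell^*=1+4(1-\bar\gamma)/\bar\gamma_1^2$.

**Step 1: The form of the instance.** We will choose a unit vector $e\in\mathbb R^{N-1}$ with positive entries, a distribution $\mu$, and vectors $\psi_s\in\mathbb R^N$ such that
$$\mathbb E_\mu[\psi_s\psi_s^\top]=I,\qquad(e,0)^\top\psi_s=1\ \text{ for all }s.\tag{8}$$
In particular, $\mathbb E_\mu\psi_s=(e,0)$. For a positive diagonal matrix $\Lambda$, a vector $\vartheta_c$ and numbers $A,\varsigma_0>0$, define
$$\phi_s=\varsigma_0\operatorname{diag}(\Lambda,1)^{1/2}\psi_s,\qquad c(s)=(1-\gamma_0\nu)\,\psi_s^\top(\vartheta_c,A).$$
With $P=\nu I+(1-\nu)\mathbf 1\mu^\top$, this is a simple instance of leverage $\max_s\|\psi_s\|^2$.

Use the coordinates $(\vartheta,\xi)=\varsigma_0\operatorname{diag}(\Lambda,1)^{1/2}\theta$, so that $V_\theta(s)=\psi_s^\top(\vartheta,\xi)$. Put $\varsigma=(1-\gamma_0\nu)\varsigma_0^2$. Then (1) has step sizes $\varsigma\alpha_t$ and an update function that does not depend on $\varsigma_0$. By (8), its mean field is
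$$\dot\vartheta=\Lambda(\vartheta_c-\vartheta+eU),\qquad\dot\xi=A-\xi,\qquad U=\bar\gamma_0e^\top\vartheta+\bar\gamma_1L(V_\theta).\tag{9}$$

To choose $e$, define
$$\bar k=\Big(\frac1{e_1},-\frac{1-\bar\gamma}{e_2},0,\dots,0\Big),\qquad\bar\psi=\frac{\bar k-\bar\gamma_0e}{\bar\gamma_1}.$$
Since $\bar k^\top e=\bar\gamma$,
$$\|\bar\psi\|^2=1+\frac1{\bar\gamma_1^2}\Big(\frac1{e_1^2}+\frac{(1-\bar\gamma)^2}{e_2^2}-\bar\gamma^2\Big).$$
By the Cauchy–Schwarz inequality, the infimum of the parenthesis over positive unit vectors is $(2-\bar\gamma)^2-\bar\gamma^2=4(1-\bar\gamma)$. Its supremum is infinite. Hence $\|\bar\psi\|^2$ takes every value in $(\ell^*,\infty)$. Fix $e$ and $r>0$ with
$$N<1+r^2<\|\bar\psi\|^2<\ell.$$

**Step 2: Pole assignment.** We use two standard facts [Sontag, 1998]. State feedback can give a controllable single-input pair any monic real characteristic polynomial, and it preserves controllability. Two controllable single-input pairs with the same characteristic polynomial are similar.

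Write (2) as $\dot Z=MZ+bh(z)$ on $\mathbb R^{N-1}$. The eigenvalues of $M$ are $-1\pm\mathrm ij\Omega$ and $-\kappa$, and they are distinct. For $\zeta=-1+\mathrm ij\Omega$, the left eigenvector $z_j-y/(\zeta+\kappa)$ takes the value $\zeta/(\zeta+\kappa)\neq0$ at $b$. The left eigenvector $y$ takes the value $\kappa$. So $(M,b)$ is controllable. If $\iota$ is the unit vector in the $y$ direction, then $M\iota=-b$.

For small $\sigma>0$, give $\Lambda$ the distinct entries
$$\lambda_1=\sigma^{-2},\qquad\lambda_2=4^m\sigma^2,\qquad\lambda_i=i^2\quad(3\le i\le N-1).$$
Define $\kappa$ by
$$\kappa\prod_{j=1}^n(1+j^2\Omega^2)=(1-\bar\gamma)\prod_i\lambda_i,\tag{10}$$
and choose the integer $m$ so that $\kappa\in[1,4]$. Neither $\kappa$ nor $M$ depends on $\sigma$.

The pair $(-\Lambda,\Lambda e)$ is controllable. Hence there are a vector $k$ and an invertible matrix $\Gamma$ with
$$\Gamma(-\Lambda+\Lambda ek^\top)=M\Gamma,\qquad\Gamma\Lambda e=b.\tag{11}$$
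Let $\mathsf p(x)=\det(xI-M)$ and $\mathsf q(x)=\prod_i(x+\lambda_i)$. The matrix determinant lemma gives
$$\frac{\mathsf p(x)}{\mathsf q(x)}=1-\sum_i\frac{k_ie_i\lambda_i}{x+\lambda_i},\qquad\text{so}\qquad k_ie_i=-\frac{\mathsf p(-\lambda_i)}{\lambda_i\mathsf q'(-\lambda_i)}.\tag{12}$$
Setting $x=0$ and using (10) gives $k^\top e=\bar\gamma$. Then (11) gives $\Gamma e=(1-\bar\gamma)\iota$.

Now let $\sigma\to0$. By (12), $k_1e_1=1+\mathcal O(\sigma^2)$, and $k_i=\mathcal O(\sigma^2)$ for $i\ge3$. For $i\neq2$, (11) shows that the $i$th column of $\Gamma$ is $k_i(M+\lambda_iI)^{-1}b=\mathcal O(\sigma^2)$. Let $\Gamma_z$ denote the rows of $\Gamma$ belonging to $z$. The identities $k^\top e=\bar\gamma$ and $\Gamma_ze=0$ handle the index $2$, and we obtain
$$k=\bar k+\mathcal O(\sigma^2),\qquad\Gamma_z=\mathcal O(\sigma^2).\tag{13}$$

Write $\Gamma^{-1}(z,0)=\operatorname{Re}\sum_j\mathbf v_jz_j$ with $\mathbf v_j\in\mathbb C^{N-1}$. Choose $A$ between $\sum_j\|\mathbf v_j\|$ and twice this sum. Since $\Gamma_z\Gamma^{-1}(z,0)=z$, (13) implies $1/A=\mathcal O(\sigma^2)$.

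**Step 3: The states.** Let $2\Delta=\|\bar\psi\|^2-\sqrt{1+r^2}\,\|\bar\psi\|>0$. Let $C_B$ be the least integer above $2\sqrt\ell\,(G+3)/\Delta$, and set
$$B=C_BA,\qquad Z=\Gamma(\vartheta-B\bar\psi),\qquad\vartheta_c=B(\bar\psi-ek^\top\bar\psi).$$

Write $h(z)=\max_p(a_p^\top Z+a_p^0)$, where $a_p^\top\iota=0$. For each piece $p$, create an *active* state with
$$\psi_p=\frac1{\bar\gamma_1}\Big(k-\bar\gamma_0e+\Gamma^\top a_p,\ \ \frac{a_p^0}A-C_B\,a_p^\top\Gamma\bar\psi\Big).$$
Then $(e,0)^\top\psi_p=1$, and (13) gives $\psi_p=(\bar\psi,0)+\mathcal O(\sigma^2)$. Fix $\sigma$ so small that, for all $p$,
$$\|\psi_p\|^2\le\ell,\qquad\psi_p^\top(\bar\psi,0)\ge\|\bar\psi\|^2-\Delta,\qquad A\ge\frac{64n}{1-\bar\gamma}.$$

Give the active states equal small masses. We add *background* states to obtain (8). Write $\psi_s=(e,0)+\tilde\psi_s$, and take an orthonormal basis $\mathbf b_1,\dots,\mathbf b_{N-1}$ of $(e,0)^\perp$. In this basis, the background states must supply the first and second moments
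$$\mathbf m=-\sum_p\mu_p\tilde\psi_p,\qquad\Sigma=I-\sum_p\mu_p\tilde\psi_p\tilde\psi_p^\top.$$
The following values of $\tilde\psi$ supply exactly these moments.

- For $i<j$, use $\pm\frac r2(\mathbf b_i+\operatorname{sgn}(\Sigma_{ij})\mathbf b_j)$, each with mass $2|\Sigma_{ij}|/r^2$.
- For each $i$, use $\pm r\mathbf b_i$, with masses $\big(\Sigma_{ii}-\sum_{j\ne i}|\Sigma_{ij}|\big)/(2r^2)\pm\mathbf m_i/(2r)$.

As the active mass tends to zero, all these masses become nonnegative, and the total mass tends to $(N-1)/r^2<1$. Fix a small enough active mass, put the remaining mass at $\tilde\psi=0$, and discard states of mass zero. Then (8) holds. Background states have $\|\psi_s\|^2\le1+r^2$, so the leverage is at most $\ell$.

**Step 4: The mean dynamics.** Suppose that $\xi=A$ and $|z|_\infty\le G+2$. We have
$$(\vartheta,\xi)=B(\bar\psi,0)+\big(\Gamma^{-1}(z,0),A\big)+\frac y{1-\bar\gamma}(e,0).$$
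The first term favors every active state over every background state by at least $B\Delta$. The second changes each value by at most $\sqrt\ell\,(G+3)A<B\Delta/2$. The third changes all values equally. So the maximum of $V_\theta$ is attained at an active state. For such a state,
$$\bar\gamma_0e^\top\vartheta+\bar\gamma_1V_\theta(p)=k^\top\vartheta+a_p^\top Z+a_p^0.$$

On $\{\xi=A\}$, define $h_\varrho=U-k^\top\vartheta$. This function is convex. It is invariant under translation of $\vartheta$ along $e$, so it depends only on $z$. We have shown that
$$0\le h_\varrho(z)-h(z)\le\eta_1:=\log|\mathcal S|/\varrho\qquad(|z|_\infty\le G+2).$$
By (9) and (11), the mean field on $\{\xi=A\}$ is exactly $\dot Z=MZ+bh_\varrho(z)$. In particular, $\theta^*$ is the point with $z=0$, $y=h_\varrho(0)$ and $\xi=A$.

Multiplying the costs and the initial point by $x>0$ has the same effect as replacing $\varrho$ by $x\varrho$ and multiplying all iterates by $x$. We may therefore assume that $\eta_1\le\eta/16$.

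**Step 5: The stochastic iterates.** Use the coordinates $X_t=(Z(\theta_t),\xi_t)$, starting from $X_0=((z^0,0),A)$. Temporarily compose the update function with the projection onto a ball that contains a unit neighborhood of $\mathcal B\times\{A\}$. It is then bounded and Lipschitz.

Let $\hat X=(\hat Z,\hat\xi)$ start at $X_0$ and have derivative $\bar H(X_t)$ on $[u_t,u_{t+1})$. Then $\hat X(u_t)=X_t-E_t$. By Lemma 1(1) and Markov's inequality, a small $\varsigma_0$ makes $\sup_t\|E_t\|$ as small as we wish, with probability at least $1-\delta$. It also ensures that $\|\phi_s\|\le1$.

On this event, both $\hat X(u)-X_t$ and $\dot{\hat X}-\bar H(\hat X)$ are uniformly as small as we wish. While $\hat Z\in\mathcal B$, the equation for $\xi$ keeps $\hat\xi-A$ equally small. Thus $\hat Z$ is an $\eta$-solution until it reaches the boundary of $\mathcal B$. By Lemma 3 it never does. The projection is therefore never used, and (i) follows.

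For (ii), consider the path $\hat X+E_\infty$. Its distance to the iterates and its defect in the mean dynamics both tend to zero. So its last coordinate tends to $A$, and eventually $|z|_\infty\le1/4$ along it. On that set $h_\varrho$ is convex with values in $[0,\eta_1]$, whence
$$|h_\varrho(z)-h_\varrho(0)|\le4\eta_1|z|_\infty.$$
Let $z^+=\limsup|z|_\infty$ along this path. The equation for $y$ gives $\limsup|y-h_\varrho(0)|\le4\eta_1z^+$. The equations for $z$ then give $z^+\le8\eta_1z^+$. Hence $z^+=0$ and $\theta_t\to\theta^*$.

For (iii), (8) and the description of $\theta^*$ give
$$0<A\le\|V^*\|_\mu\le(C_B\sqrt\ell+2)A,\qquad\|V_\theta-V^*\|_\mu\ge\Big\|\operatorname{Re}\sum_j\mathbf v_jz_j+\frac{y-h_\varrho(0)}{1-\bar\gamma}e\Big\|.$$
Take $u$ with $\min_j|\hat z_j(u)|\ge1/2$, and evaluate the last vector at $(\mathcal R_\tau\hat z(u),\hat y(u))$. Its $j$th Fourier coefficient in $\tau$ is $\mathbf v_j\hat z_j(u)/2$. Some $\mathbf v_j$ has norm at least $A/(2n)$, so the vector has norm at least $A/(8n)$ for some $\tau\in[0,2\pi]$.

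By Lemma 3(c) and (i), passing to the iterate at time $u+\tau/\Omega$ changes this vector by at most
$$2\epsilon A+\frac2{1-\bar\gamma}\le\frac A{16n}.$$
So (iii) holds with $c_0=1/\big(16n(C_B\sqrt\ell+2)\big)$. ∎

### C.4 Completion of the Proof

If $d$ is odd, add a coordinate with $\dot x=-x$. Identify the state space with $\mathbb C^{n-1}$, where $n=\lceil d/2\rceil+1$. Let $G_0$ bound $|f(x)+x|_\infty$ and $|x_0|_\infty$, and put $\mathbf s=(G_0+2)\mathbf 1$. Define the admissible map
$$g(x_1,x')=\chi_{1/2,3/4}(x_1)\,\big(1,\ x'+f(x'-\mathbf s)\big).$$
The region $x_1\ge3/4$ is forward invariant under $\Psi^g$. There $x_1$ relaxes to $1$, and $x'-\mathbf s$ follows $\Psi$.

We may assume that $T\ge1$. Apply Lemmas 3 and 4 with accuracy $\epsilon'\le1/(64n)$ and $z^0=(1,x_0+\mathbf s)$. Write $X(\hat z)=(\hat x_1,\hat x')$. By Lemma 3(a) and induction, at all multiples of $T$,
$$|\hat x_1-1|\le1/8,\qquad|\hat x'-\mathbf s|_\infty\le G_0+1.$$
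At those times $\min_j|\hat z_j|\ge1/2$. Lemma 4(i) and (iii) therefore give the second claim of the theorem.

It also follows that $\hat x_1\ge3/4$ at all times. So, by Lemma 3(a), $\hat x'-\mathbf s$ follows $\Psi$ within $\epsilon'$ on every window of length $T$. Let $\mathcal X(\theta)$ be the last $n-1$ coordinates of $X(z(\theta))$, minus $\mathbf s$, with any added coordinate dropped. The map $X$ is Lipschitz on bounded subsets of $\{|z_1|\ge1/2\}$, and $\Psi_v$ is Lipschitz uniformly in $v\le T$. By Lemma 4(i), the first claim holds for small enough $\epsilon'$. ∎

## D Proof of Theorem 3: Hardness of Deciding Convergence

### D.1 A Vector Field That Runs a Machine

Fix a deterministic one-tape machine that decides a PSPACE-complete language within the cells of its padded input. On acceptance, it parks on the first cell and writes a fixed symbol.

Encode its configurations as words $w\in\{0,\dots,q\}^m$, with $w_0=w_{m+1}=0$. One step is a fixed local rule $w'_l=\mathsf F(w_{l-1},w_l,w_{l+1})$, and halting configurations are fixed points. We choose the encoding so that the machine accepts exactly when $w_1=q$ at some time. Initially $w_1\neq q$.

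Define
$$\operatorname{rd}(x)=\sum_{k=1}^q\chi_{k-3/4,\,k-1/4}(\operatorname{Re}x),\qquad\pi(o)=\chi_{1/4,1/2}(\operatorname{Im}o).$$
Thus $\operatorname{rd}(x)=k$ within distance $1/4$ of a symbol $k$. Let $\tilde{\mathsf F}$ be the piecewise multilinear interpolation of $\mathsf F$, composed with $\operatorname{rd}$ in each argument. Fix a rational $\omega>0$ with $(q+1)e^{-1/(2\omega)}\le1/16$.

Use the $n=2m+2$ variables $x=(x_1,o,a_1,\dots,a_m,b_1,\dots,b_m)$, with $b_0=b_{m+1}=0$. Set
$$g_1=\chi_{3/4,7/8}(x_1)\big(1-\chi_{q-3/4,\,q-1/4}(\operatorname{Re}b_1)\big).$$
The other components of $g$ are $\chi_{1/2,3/4}(x_1)$ times the following expressions:
$$\begin{aligned}o&:\quad(1+\mathrm i\omega)\,o/\max\{|o|,1/2\},\\ a_l&:\quad\pi(o)\,\tilde{\mathsf F}(b_{l-1},b_l,b_{l+1})+(1-\pi(o))\operatorname{rd}(a_l),\\ b_l&:\quad\pi(-o)\operatorname{rd}(a_l)+(1-\pi(-o))\operatorname{rd}(b_l).\end{aligned}$$
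This map is admissible. Neither $G$ nor the bound on $|I_j|$ depends on $m$. Put $x^w=(1,1,w,w)$ and $T=8/\omega+2$.

**Lemma 5.** *Let $w_1\neq q$, and let $x(v)$ follow $\Psi^g$ with $|x(0)-x^w|_\infty\le1/8$.*

1. *If $w_1'\neq q$, there is $v^*\in[1,T]$ with $|x(v^*)-x^{w'}|_\infty\le1/16$, and $x_1\ge7/8$ on $[0,v^*]$.*
2. *If $w_1'=q$, then $x_1(T)\le1/8$.*

*Proof.* We first describe the motion while $x_1\ge3/4$. The modulus $|o|$ relaxes to $1$ inside $[7/8,9/8]$. The argument of $o$ starts in $[-0.13,0.13]$ and increases at speed $\omega/|o|$. It reaches $2\pi$ at a time $v^*\in[1,8/\omega]$. Each arc of length $\pi/4$ takes time at least $1/(2\omega)$. All $a_l$ and $b_l$ stay within $1/8$ of $[0,q]$.

While $\arg o\le\pi$, we have $\pi(-o)=0$, so $b_l$ relaxes to $w_l$. On the arc $[\pi/4,3\pi/4]$ we have $\pi(o)=1$, so $a_l$ comes within $1/16$ of $w'_l$. It then keeps relaxing to $w'_l$ until $v^*$.

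While $\arg o\in[\pi,2\pi]$, the target of $b_l$ is a convex combination of $w_l'$ and $\operatorname{rd}(b_l)$. It equals $w'_l$ on the arc $[5\pi/4,7\pi/4]$. Hence $|b_l-w'_l|\le1/16$ on the last arc $[7\pi/4,2\pi]$.

If $w_1'\neq q$, this description gives $\operatorname{Re}b_1\le q-7/8$ throughout. Then $g_1=1$, and $x_1$ relaxes to $1$. This proves the first claim.

If $w_1'=q$, suppose that $x_1>3/4$ on $[0,v^*]$. Then $g_1=0$ on the last arc, which forces $x_1(v^*)\le(9/8)/16$, a contradiction. So $x_1$ reaches $3/4$ by time $8/\omega$. From then on $\dot x_1=-x_1$, and $x_1(T)\le\frac34e^{-2}<\frac18$. ∎

### D.2 The Reduction

Pad the input so that $N=2n+2>\ell^*$. Apply Lemmas 3 and 4 with $\epsilon=1/32$, $\ell=N+1$, $\delta=0.01$ and $z^0=x^w$, where $w$ is the initial configuration.

By Lemmas 3(a) and 5, $X(\hat z)$ visits the $1/8$-neighborhoods of successive configurations for as long as the machine has not accepted.

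If the machine never accepts, then $|\hat z_1|\ge7/8-\epsilon$ at all times. Hence $|z_1(\theta_t)|\ge3/4$ for all $t$. Since $z(\theta^*)=0$, the iterates are bounded and stay away from $\theta^*$.

If the machine accepts, then $|\hat z_1|\le1/8+\epsilon<1/4$ at some time. Lemma 3(b) then applies on all successive windows of length $T$, and gives $\limsup|\hat z|_\infty\le3\epsilon<1/8$. By Lemma 4(ii), $\theta_t\to\theta^*$.

It remains to check that the instance can be written down in polynomial time.

- By Lemma 3, $h$ has polynomially many pieces. Their rational coefficients are found by evaluating explicit functions to inverse polynomial accuracy.
- Stereographic projection gives a rational unit vector $e$ of polynomial bit length with $\|\bar\psi\|^2\in[N+\frac12,N+\frac34]$. Take a rational $r$ with $1+r^2\in[N+\frac18,N+\frac14]$. A Householder reflection gives a rational basis $\mathbf b_i$.
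- Take $\sigma$ and $\varsigma_0$ to be powers of two, so that $\Lambda^{1/2}$ is rational. Then $\kappa$, $k$, $\Gamma$ and the masses are obtained by rational linear algebra, and $A$ can be chosen rational. There are $\mathcal O(N^2)$ background states.
- By (10)–(12), the constants implicit in (13) are at most $2^{\operatorname{poly}(n)}$, so $\sigma$ has polynomial bit length. The bound and the Lipschitz constant of the truncated update are then at most $2^{\operatorname{poly}(n)}$. By Lemma 1(1), $\varsigma_0$ has polynomial bit length. So do the active mass and the cost scale. ∎

## E Proof of Theorem 4: Global Convergence of Robust TDC

**Part 1.** Let $\mathbf m=\mathbb E_\mu\phi_s$ and $\mathbf b=\mathbb E_\mu[c(s)\phi_s]$. Let $A=\mathbb E_\mu[\phi_s(\phi_s-\gamma_0\phi_{s'})^\top]$, which is invertible because $\theta^\top A\theta\ge(1-\gamma_0)\|V_\theta\|_\mu^2$. Write $L(\theta)$ for $L(V_\theta)$. Then $J(\theta)=\tilde J(\theta,L(\theta))$, where
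$$\tilde J(\theta,x)=\|\mathbf b-A\theta+\gamma_1x\,\mathbf m\|_{C^{-1}}^2$$
is convex. At a stationary point of $J$, put $\rho=\partial_x\tilde J$, so that $\nabla_\theta\tilde J=-\rho\nabla L$.

If $\rho\ge0$, the convexity of $\tilde J$ and of $L$ gives, for all $\theta'$,
$$J(\theta')-J(\theta)\ge\rho\big(L(\theta')-L(\theta)-\nabla L(\theta)^\top(\theta'-\theta)\big)\ge0.$$

Suppose that $\rho<0$. The function $\tilde J$ is constant in the direction $(w,1)$, where $w=\gamma_1A^{-1}\mathbf m$. This forces $\nabla L^\top w=1$. Consequently,
$$w^\top\nabla^2J\,w=\rho\,w^\top\nabla^2L\,w=\rho\varrho\operatorname{Var}_q(V_w),$$
where $q(s)\propto e^{\varrho V_\theta(s)}$. If this variance were zero, then $V_w=\mathbf 1$, since $q^\top V_w=1$. That would give $\mathbf m^\top w=1$ and $\gamma_1\mathbf m=Aw=(1-\gamma_0)\mathbf m$, contradicting $\gamma<1$. So the Hessian has a negative eigenvalue.

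**Part 2.** The first inequality is Lemma 2. The derivative of $V\mapsto\mathbf\Pi\mathbf TV-V$ on the feature span is $\mathbf A_q$, with $q$ as above. By Lemma 2, its smallest singular value in $L^2(\mu)$ is at least $1/K_\ell$. Hence $\nabla J^\top C^{-1}\nabla J\ge4J/K_\ell^2$, which gives the second inequality.

**Part 3.** Let $F'$ be the Jacobian of the mean TD update $F$. Since $\|\phi_s\|\le1$, we have $\lambda\le1$, $\|F'+C\|\le1$ and $\|F'\|\le2$. Put $z=\omega-C^{-1}F(\theta)$. The mean dynamics of robust TDC are
$$\dot\theta=-\tfrac12\nabla J-(F'+C)^\top z,\qquad\dot z=-\zeta Cz-C^{-1}F'\dot\theta.$$
For $W=J+\|z\|^2$, we obtain
$$\begin{aligned}\dot W&\le-\tfrac12\|\nabla J\|^2+\frac3\lambda\|\nabla J\|\,\|z\|-\Big(2\zeta\lambda-\frac4\lambda\Big)\|z\|^2\\&\le-\tfrac14\|\nabla J\|^2-\Big(2\zeta\lambda-\frac{13}{\lambda^2}\Big)\|z\|^2\ \le\ -\frac\lambda{K_\ell^2}W.\end{aligned}$$
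The last step uses Part 2 and $\zeta\ge7/\lambda^3$.

By Part 2 and $\|C^{-1}F\|^2\le J/\lambda$, the function $W$ dominates a positive multiple of $\|\theta-\theta^*\|^2+\|\omega\|^2$. Lemma 1(3), applied to $X_t=(\theta_t,\omega_t)$, completes the proof. ∎
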